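# The Cost of Repairing the $\mathcal A$-Distance Bound for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is often trusted on a new domain when a classifier of the same kind cannot tell that domain from the old one. Ben-David, Blitzer, Crammer and Pereira supported this practice with a bound whose distance term has coefficient 1. The bound is known to fail for linear classifiers. Can it be restored by moving to a richer class, of finite VC-dimension $V$, and accepting a larger coefficient $c$?

We show that every such class containing the linear classifiers on $\mathbb R^d$ needs $c\ge 2-2^{1-d}$. If its members change sign a bounded number of times along axis-parallel lines, as those of any fixed ReLU architecture do, then $\ln(c+2)\cdot\ln V=\Omega(d)$. Among these classes, a constant coefficient therefore requires exponential VC-dimension, and the best coefficient achievable with polynomial VC-dimension is $2^{\tilde\Theta(d)}$. In contrast, any class of $n$ hypotheses can be enlarged to attain any fixed $c>2$ with $V=O(\log n)$, while a fixed $c<1$ can require $V=n^{\Omega(1)}$.

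## 1 Introduction

Suppose we have trained a linear classifier on one collection of documents and must apply it to another, for which we have no labels. A common check is to train a second linear classifier to separate the two collections. If it fails, we expect the first classifier to transfer.

The basis for this check is Theorem 1 of Ben-David et al. [3]. Apart from sampling error, it bounds the target error by the source error, plus the error $\lambda$ of the best joint hypothesis, plus the $\mathcal A$-distance between the domains. A single class $\mathcal H$ supplies both the predictor and the distance. The proof, however, applies the distance to a symmetric difference of two hypotheses, which need not belong to $\mathcal H$. Later versions of the theory [4, 2] measure distance with the larger class $\mathcal H\Delta\mathcal H$. The change is necessary: an example of Zaitsev [16] implies that for halfplanes the original inequality fails with every finite coefficient.

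This leaves a natural way to save the original statement. We could enlarge the class until it is rich enough to detect its own disagreements, and then use it in both roles. A counterexample for one class says nothing about this possibility, because enlarging the class also increases the distance.

We prove lower bounds that apply to all enlargements at once. Already in the plane, no class of finite VC-dimension containing the linear classifiers satisfies the bound as stated (Theorem 1). For classes with a bounded number of sign changes along axis-parallel lines, keeping the coefficient constant costs exponential VC-dimension, and keeping the VC-dimension polynomial costs a nearly exponential coefficient (Theorem 2). For finite classes we give a cheap repair with coefficient just above 2 (Theorem 3), and show that going below 1 can be exponentially more expensive (Theorem 4).

Section 2 defines the problem. Section 3 develops our method and proves the general lower bound. Section 4 treats linear classifiers, and Section 5 treats finite classes. Section 6 discusses related work and open questions, and Section 7 concludes.

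## 2 Background and Problem Setup

Hypotheses are measurable functions from a feature space $\mathcal Z$ to $\{\pm1\}$. We identify a hypothesis with the set on which it equals $1$. A *linear classifier* on $\mathbb R^d$ is a set $\{z:w\cdot z>t\}$, and a *coordinate threshold* is a set $\{z:z_i>t\}$.

For a signed measure $\mu$, write $\mu(g)=\int g\,d\mu$. Given source and target distributions, put $\mu=\mathcal D_S-\mathcal D_T$. The $\mathcal A$-distance of a class $\mathcal G$ is
$$d_{\mathcal G}=2\sup_{g\in\mathcal G}\big|\mathcal D_S(g=1)-\mathcal D_T(g=1)\big|=\sup_{g\in\mathcal G}|\mu(g)|.$$
The two domains share a labeling function. The errors on them are $\epsilon_S$ and $\epsilon_T$, and $\lambda=\inf_{g\in\mathcal G}[\epsilon_S(g)+\epsilon_T(g)]$.

### 2.1 The adaptation constant

The *adaptation constant* $c(\mathcal G)$ is the least $c\in[0,\infty]$ such that
$$\epsilon_T(h)\le\epsilon_S(h)+\lambda+c\,d_{\mathcal G}\tag{1}$$
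for all pairs of domains, all labeling functions and all $h\in\mathcal G$. Theorem 1 of [3] asserts that $c(\mathcal G)\le1$. Our lower bounds use (1) only for finitely supported domains with $\lambda=0$.

Let $\mathcal G^m$ be the class of pointwise products of $m$ members of $\mathcal G$. Call a class $\mathcal F$ *$C$-dominated* if $|\mu(f)|\le C\sup_{g\in\mathcal G}|\mu(g)|$ for all $f\in\mathcal F$ and all finitely supported $\mu$ of total mass zero.

**Lemma 1** *Inequality (1) holds if and only if $|\mu(gh)|\le2c\,d_{\mathcal G}$ for all $g,h\in\mathcal G$ and all $\mu=\mathcal D_S-\mathcal D_T$. In that case $\mathcal G^2$ is $2c$-dominated and $\mathcal G^m$ is $\Lambda^{m-1}$-dominated, where $\Lambda=4c+1$.*

**Proof:** We have $\mathcal D_T(g\ne h)-\mathcal D_S(g\ne h)=\mu(gh)/2$. Taking $g$ as the labeling function in (1), and then exchanging the domains, gives necessity. Sufficiency follows from
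$$\epsilon_T(h)\le\epsilon_T(g)+\mathcal D_T(g\ne h),\qquad \mathcal D_S(g\ne h)\le\epsilon_S(g)+\epsilon_S(h).$$
The claim about $\mathcal G^2$ follows by scaling.

For an arbitrary finitely supported $\mu$, let $\|\mu\|=\max\{|\mu(1)|,\sup_g|\mu(g)|\}$. Applying that claim to $\mu-\mu(1)\delta_z$, for any point $z$, gives $|\mu(gh)|\le\Lambda\|\mu\|$. Hence $\|g\mu\|\le\Lambda\|\mu\|$, and we iterate. ∎

For upper bounds we combine Lemma 1 with the identity
$$1_{A\Delta B}=1_A+1_B-2\cdot1_{A\cap B}.\tag{2}$$
Suppose that for all $A,B\in\mathcal G$, the function $1_{A\cap B}$ is a linear combination of indicators of members, with coefficients of total absolute value at most $W$. Then $c(\mathcal G)\le1+W$.

## 3 A Lower Bound on the Adaptation Constant

Our method counts corners. Multiplying a hypothesis by a slightly displaced copy of itself creates new corners where the two boundaries cross. If $c(\mathcal G)$ is small, some member of $\mathcal G$ must inherit many of them. Repeating the process eventually produces more corners than the VC-dimension allows.

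The difficulty is that $\mathcal G$ need not contain displaced copies of its members. We therefore work with configurations that occur at a positive fraction of all positions.

### 3.1 Patterns and charts

Fix $\mathcal G$, integers $r\ge1$ and $k,J\ge0$, and a finite set of *contexts* $X\subset\{1\}\times\mathbb Z^k$. Fix also an integer $U\ge\max_{x\in X}\|x\|_1$.

A *pattern of width $K$* is a function $a(x,\tau,\sigma)\in\{\pm1\}$ of $x\in X$, $\tau\in[K]^r$ and $\sigma\in\{\pm1\}^r$. Think of $K$ thresholds in each of $r$ directions. The tuple $\tau$ selects one per direction, and $a(x,\tau,\cdot)$ lists the values around their meeting point. The *corner* there is
$$\partial a(x,\tau)=\tfrac12\sum_\sigma\sigma_1\cdots\sigma_r\,a(x,\tau,\sigma).$$
It is an integer of absolute value at most $2^{r-1}$.

Let $Y_R=\{y\in\mathbb Z+\frac12:|y|\le UR+\frac12\}$. A *chart of size $R$* is a map
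$$\varphi:X\times[K]^r\times Y_R^r\to\mathcal Z$$
with the following property: for every $g\in\mathcal G$, the function $g\circ\varphi$ changes sign at most $J$ times as one coordinate $y_i$ increases and all other arguments stay fixed.

Let $B_R$ be the set of *offsets* $b=(b_{ij})_{i\in[r],j\in[K]}$ with $b_{ij}\in\{-R,\dots,R\}^{k+1}$. A function $f$ *realizes $a$ at $b$* if, for all $x,\tau,y$,
$$f(\varphi(x,\tau,y))=a(x,\tau,\sigma),\qquad\text{where }\sigma_i=\operatorname{sign}(y_i-b_{i\tau_i}\cdot x).$$
A class $\mathcal F$ *carries* $a$ if there is $p>0$ such that, for arbitrarily large $R$, some chart of size $R$ has at least $p|B_R|$ offsets at which a member of $\mathcal F$ realizes $a$.

**Lemma 2** *Suppose $\mathcal G$ has VC-dimension $V$ and carries $a$. Call $(i,j)$ active if $\partial a(x,\tau)\ne0$ for some $x$ and some $\tau$ with $\tau_i=j$. Then at most $V$ pairs are active. In particular, at most $V^r$ tuples have a nonzero corner in some context.*

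**Proof:** Let $u$ pairs be active. For each, choose $x,\tau,\sigma$ with $\tau_i=j$ such that flipping $\sigma_i$ changes $a(x,\tau,\sigma)$. Consider the line of the chart on which $y_i$ varies and $y_l=\sigma_l(UR+\frac12)$ for $l\ne i$.

The values of a realizing function on this line determine $b_{ij}\cdot x$. Since $x$ begins with 1, its values on all $u$ lines are consistent with at most a fraction $(2R+1)^{-u}$ of the offsets. Thus $\mathcal G$ induces at least $p(2R+1)^u$ labelings on $O(R)$ points. Sauer's lemma [13] allows only $O(R^V)$, so $u\le V$. ∎

### 3.2 Creating and inheriting corners

Let $v_1,\dots,v_r\in\mathbb Z^{k+1}$ satisfy $v_i\cdot x\ne0$ on $X$, and put $s_i=s_i(x)=\operatorname{sign}(v_i\cdot x)$. We define a pattern $a^v$ of width $2K$, whose tuples are written $(\tau,\omega)$ with $\omega\in\{0,1\}^r$. With $I=\{i:\omega_i=0\}$, set
$$a^v(x,(\tau,\omega),\sigma)=a\big(x,\tau,(\sigma_I,s_{I^c})\big)\;a\big(x,\tau,(-s_I,\sigma_{I^c})\big).$$

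**Lemma 3** *If $\mathcal F$ carries $a$, then $\mathcal F^2$ carries $a^v$.*

**Proof:** Given $R$, take a chart of much larger size $R^*$ on which a fraction at least $p$ of the offsets are realized. Call $\beta$ *good* if $\beta+B_R\subseteq B_{R^*}$ and at least a fraction $p/2$ of $\beta+B_R$ is realized. By averaging, at least a fraction $p/3$ of $B_{R^*}$ is good once $R^*$ is large.

Regard $v$ as the offset with $v_{ij}=v_i$. Translate the good set by $l(2UR+1)v$ for $l=0,\dots,\lceil6/p\rceil$. The translates have total size greater than $2|B_{R^*}|$. For large $R^*$ they lie in a box with fewer points than that, so two of them meet. This gives good offsets $\beta^0$ and $\beta^1=\beta^0+tv$ with $t\ge2UR+1$.

Define a chart of size $R$ by
$$\varphi'(x,(\tau,\omega),y)=\varphi\big(x,\tau,(y_i+\beta^{\omega_i}_{i\tau_i}\cdot x)_i\big).$$
Suppose $f_0$ and $f_1$ realize $a$ at $\beta^0+b^0$ and $\beta^1+b^1$, where $b^0,b^1\in B_R$. Note that $|y_i-b\cdot x|<t$ for every entry $b$ of $b^0$ or $b^1$. Therefore:

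- If $\omega_i=0$, the $i$th sign is $\operatorname{sign}(y_i-b^0_{i\tau_i}\cdot x)$ for $f_0$ and $-s_i$ for $f_1$.
- If $\omega_i=1$, it is $s_i$ for $f_0$ and $\operatorname{sign}(y_i-b^1_{i\tau_i}\cdot x)$ for $f_1$.

So $f_0f_1$ realizes $a^v$ at $(b^0,b^1)$. This covers a fraction at least $p^2/4$ of the new offsets. ∎

We next compute the corners of $a^v$. Fix $x$ and $\tau$, suppress them from the notation, and let
$$D_I(u)=\sum_{\sigma_I}\Big(\prod_{i\in I}\sigma_i\Big)a(\sigma_I,u),\qquad u\in\{\pm1\}^{I^c}.$$
Then $2\,\partial a^v(\omega)=D_I(s_{I^c})\,D_{I^c}(-s_I)$. A signed sum of the $2^{|I^c|}$ values of $D_I$ equals $2\partial a$, so their mean absolute value is at least $2^{1-|I^c|}|\partial a|$. The two factors depend on disjoint parts of $s$. For uniform $s\in\{\pm1\}^r$ we obtain
$$\mathrm E_s|\partial a^v(\omega)|\ge2^{1-r}|\partial a|^2\ge2^{1-r}|\partial a|,\tag{3}$$
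where the last step uses integrality. For the two constant choices of $\omega$ we have $|\partial a^v(\omega)|=|\partial a|$ exactly.

The last lemma of this section passes corners from products back to $\mathcal G$.

**Lemma 4** *Let $\Phi(a)=\sum_{x,\tau}w(x,\tau)|\partial a(x,\tau)|$ with weights $w\ge0$. Suppose $\mathcal F$ is $C$-dominated and carries $a$, and $\Phi(a)>0$. Then $\mathcal G$ carries a pattern $a'$ of the same width with $\Phi(a')\ge\Phi(a)/C$.*

**Proof:** Given $R$, put $L=4UR+3$. We will choose $M$ large, and then a chart of much larger size $R^*$. Call a realized offset *interior* if its coordinates are at most $R^*-L^M$ in absolute value. For large $R^*$, interior offsets make up at least a fraction $p/2$ of $B_{R^*}$.

Fix an interior $b$, realized by $f\in\mathcal F$. For a vector of scales $m\in\{0,\dots,M-1\}^r$, define
$$z_m(x,\tau,y)=\varphi\big(x,\tau,(b_{i\tau_i}\cdot x+L^{m_i}y_i)_i\big),\qquad y\in Y_{2R}^r.$$
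These points belong to the chart because $L$ is odd and $b$ is interior. Any function $g$ has a pattern at each scale, namely $a_{g,m}(x,\tau,\sigma)=g(z_m(x,\tau,\sigma/2))$. For $f$ this pattern is always $a$.

With $m$ uniform, the functional
$$\mu(g)=\mathrm E_m\sum_{x,\tau}w(x,\tau)\operatorname{sign}(\partial a(x,\tau))\,\partial a_{g,m}(x,\tau)$$
is a finitely supported measure of mass zero, and $\mu(f)=\Phi(a)$. Domination gives $g=g_b\in\mathcal G$ with $\mathrm E_m\Phi(a_{g,m})\ge\Phi(a)/C$. Since $\Phi$ takes finitely many values,
$$\Pr_m[\Phi(a_{g,m})\ge\Phi(a)/C]\ge q$$
for some $q>0$ independent of $b$, $R$, $M$ and $R^*$.

Call $m$ *flat* if $g(z_m(x,\tau,y))$ depends on $y$ only through its signs. If $m$ is not flat, then for some $x,\tau,i$ and some values of the other coordinates of $y$, the function changes between two values of $y_i$ of equal sign. Fix these data and the scales other than $m_i$. As $m_i$ varies, the positive and negative ranges of $L^{m_i}y_i$ occupy disjoint intervals on one line of the chart. So a change occurs for at most $J$ values of $m_i$. Hence
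$$\Pr_m[m\text{ is not flat}]\le|X|K^r\,r\,|Y_{2R}|^{r-1}J/M,$$
and we choose $M$ to make this at most $q/2$.

Let $P$ be the number of patterns of width $K$, and put $p'=pq/(4P)$. By averaging, there are a scale $m$ and a pattern $a'$ with $\Phi(a')\ge\Phi(a)/C$ such that at least $p'|B_{R^*}|$ interior offsets $b$ have $m$ flat for $g_b$ and $a_{g_b,m}=a'$.

Average once more, over $\beta\in B_{R^*}$. For some $\beta$, at least a fraction $p'$ of the $b'\in B_R$ make $b=(\beta_{ij}+L^{m_i}b'_{ij})$ one of these offsets. In the chart
$$\varphi'(x,\tau,y)=\varphi\big(x,\tau,(\beta_{i\tau_i}\cdot x+L^{m_i}y_i)_i\big),$$
the function $g_b$ realizes $a'$ at $b'$, because $y_i-b'_{i\tau_i}\cdot x\in Y_{2R}$. Finally, $p'$ does not depend on $R$, and some $a'$ occurs for infinitely many $R$. ∎

### 3.3 Classes containing the coordinate thresholds

**Theorem 1** *Let $\mathcal G$ have finite VC-dimension and contain the coordinate thresholds on $\mathbb R^d$. Then*
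$$c(\mathcal G)\ge2-2^{1-d}.$$

**Proof:** Let $V$ be the VC-dimension, and assume $c=c(\mathcal G)$ is finite. Take $r=d$, $k=0$, $X=\{1\}$ and $J=2V$.

We first construct charts. Color each $d$-tuple of $(V+1)$-element subsets of $[N]$ by the set of labelings that $\mathcal G$ induces on their product, indexed in increasing order. The number of colors does not depend on $N$. By the product Ramsey theorem [8], for any $n$ and large $N$ there are $d$ sets of size $n+V$ on which all such tuples have the same color. Keep the $n$ smallest elements of each set.

In the resulting grid, any $V+1$ points on a line in direction $i$ receive the same set of labelings. To see this, extend each fixed coordinate to a $(V+1)$-set in which it is smallest. Some labeling is missing, since the points are not shattered. But a sequence with $2V+1$ sign changes contains every word of length $V+1$ as a subsequence. So members of $\mathcal G$ change sign at most $2V$ times on each axis-parallel line of the grid, and we have charts of every size.

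In these charts, products of $d$ thresholds realize the width-one pattern $\sigma_1\cdots\sigma_d$ at every offset. Let $\Phi(a)=\sum_\tau|\partial a(1,\tau)|$. By Lemmas 1 and 4, $\mathcal G$ carries a pattern with $\Phi>0$. By Lemma 2, the integer $\Phi$ is at most $2^{d-1}V^d$ on carried patterns of all widths. Let $a$ attain the maximum.

Choose $v\in\{\pm1\}^d$ uniformly. By (3) and the sentence following it,
$$\mathrm E\,\Phi(a^v)\ge\big(2+(2^d-2)2^{1-d}\big)\Phi(a)=(4-2^{2-d})\Phi(a).$$
Lemmas 1, 3 and 4 now give a pattern $a'$ carried by $\mathcal G$ with $\Phi(a')\ge(4-2^{2-d})\Phi(a)/(2c)$. Maximality gives $2c\ge4-2^{2-d}$. ∎

For $d=2$ the theorem gives $c\ge3/2$, which rules out the original coefficient. The limit 2 cannot be improved under these assumptions. Axis-parallel boxes, with unbounded sides allowed, contain the thresholds and have VC-dimension $2d$. They are closed under intersection, so (2) gives $c\le2$.

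## 4 An Exponential Bound for Linear Classifiers

In Theorem 1 the displaced copy lies on one fixed side of the original. A linear classifier can also be tilted, which puts the copy on different sides in different contexts. This produces exponentially many new corners.

We say that $\mathcal G$ has *bounded crossing* if there is a finite $J$ such that every member changes sign at most $J$ times along every axis-parallel line. This holds for any fixed network architecture with piecewise polynomial activations, for polynomial threshold functions of bounded degree, and for oblique decision trees of bounded size. The value of $J$ does not enter our bound.

**Theorem 2** *There is an absolute constant $\gamma>0$ with the following property. If $\mathcal G$ contains the linear classifiers on $\mathbb R^d$, has bounded crossing, and has finite VC-dimension $V$, then*
$$\ln\big(c(\mathcal G)+2\big)\cdot\ln V\ge\gamma d.$$

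**Proof:** Assume $c=c(\mathcal G)$ is finite. Put $\Lambda=4c+1$ and $r=\lceil20\ln(4\Lambda)\rceil$, so that
$$(1.28/1.1)^r\ge64\Lambda^3.\tag{4}$$
Since $V\ge2$, we are done if $d\le r$. Otherwise let $k=d-r$.

*The initial pattern.* Start with contexts $\{1\}\times[n]^k$ and the chart that sends $((1,x_1,\dots,x_k),y)$ to $(x_1,\dots,x_k,y)\in\mathbb R^d$. Products of $r$ linear classifiers realize $\sigma_1\cdots\sigma_r$ at every offset. By Lemma 4 with $w=1$, the class $\mathcal G$ carries a width-one pattern whose corner is nonzero in at least a fraction $\Lambda^{1-r}$ of the contexts.

Erdős [6] proved that, for fixed $k$ and $\delta>0$ and large $n$, every subset of $[n]^k$ of density $\delta$ contains a product of two-element sets. We may therefore restrict the pattern and its charts to
$$X=\{1\}\times\prod_{l=1}^k\{\alpha_l,\alpha'_l\},$$
with a nonzero corner in every context. Identify $x\in X$ with $\bar x\in\{\pm1\}^k$, where $\bar x_l=\operatorname{sign}(2x_l-\alpha_l-\alpha'_l)$. In Lemma 3 we can then take each $s_i(x)$ to be any of the $2k$ functions $\pm\bar x_l$.

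Let $X_\tau=\{x:\partial a(x,\tau)\ne0\}$. Call $a$ *$(N,\rho)$-rich* if at least $N$ tuples satisfy $|X_\tau|\ge\rho|X|$. So far, $\mathcal G$ carries a $(1,1)$-rich pattern.

*Creating corners.* Suppose $a$ is $(N,\rho)$-rich and
$$\rho\ge2^{r+1}e^{-k/32}.\tag{5}$$
We claim that some $a^v$ is $(\frac18(8/5)^rN,\ 2^{-r-1}\rho)$-rich.

Choose the functions $s_i$ independently and uniformly from the $2k$ options. Fix a tuple $\tau$ with $|X_\tau|\ge\rho|X|$, and fix $\omega$. By (3), each $x\in X_\tau$ has a sign vector $s^*(x)$ that makes the corner at $(\tau,\omega)$ nonzero. Let $Q$ be the fraction of $x\in X_\tau$ with $s(x)=s^*(x)$. Then $\mathrm EQ=2^{-r}$.

For two contexts, the pair $(s_i(x),s_i(x'))$ takes any given value with probability $\frac14(1\pm\bar x\cdot\bar x'/k)$. If $|\bar x\cdot\bar x'|\le k/4$, both contexts therefore succeed with probability at most $(5/16)^r$. By Hoeffding's inequality and (5), the remaining pairs form a fraction at most $2e^{-k/32}/\rho\le2^{-r}$ of $X_\tau^2$. Each of them succeeds with probability at most $2^{-r}$. Hence $\mathrm EQ^2\le2(5/16)^r$, and the Paley–Zygmund inequality gives
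$$\Pr[Q\ge2^{-r-1}]\ge\frac{(\mathrm EQ)^2}{4\,\mathrm EQ^2}\ge\tfrac18(4/5)^r.$$
Summing over $\tau$ and the $2^r$ values of $\omega$ proves the claim.

*Inheriting corners.* Suppose $\mathcal G^4$ carries an $(N,\rho)$-rich pattern, and let $N'\ge N$ tuples satisfy $|X_\tau|\ge\rho|X|$. Apply Lemma 4 with weight $1/|X_\tau|$ on $X_\tau$ for these tuples and weight zero elsewhere. Then $\Phi(a')\ge N'/\Lambda^3$.

Put $\theta=2^{-r}\Lambda^{-3}$. Corners have absolute value at most $2^{r-1}$, so the fractions of the sets $X_\tau$ on which $\partial a'\ne0$ sum to at least $2\theta N'$. At least $\theta N'$ of these fractions are at least $\theta$. Thus $\mathcal G$ carries a $(\theta N,\theta\rho)$-rich pattern.

*Iteration.* A round consists of creating corners twice, which takes us from $\mathcal G$ to $\mathcal G^4$ by Lemma 3, and then inheriting once. By (4), a round multiplies $N$ and $\rho$, respectively, by
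$$\frac{1.28^r}{64\Lambda^3}\ge1.1^r\qquad\text{and}\qquad\frac{2^{-3r}}{4\Lambda^3}\ge2^{-4r}.$$
Condition (5) holds throughout the first $t$ rounds if $4rt\le k/32$. In that case Lemma 2 gives $1.1^{rt}\le V^r$. This inequality fails for $t=\lfloor\log_{1.1}V\rfloor+1$, so for that $t$ we have $k<128rt$. Therefore
$$d<r+128rt=O\big(\ln(c+2)\ln V\big).\qquad∎$$

For constant $c$, Theorem 2 gives $V=2^{\Omega(d)}$. For polynomial $V$, it gives $c=2^{\Omega(d/\log d)}$. The second bound is tight up to logarithmic factors in the exponent.

**Proposition 1** *The intersections of at most $d+1$ open halfspaces in $\mathbb R^d$ form a class with bounded crossing, VC-dimension $O(d^2\log d)$ and adaptation constant $2^{O(d\log d)}$.*

**Proof:** The sets are convex, and the VC bound is from [5]. Any $m\ge d+2$ affine functions satisfy a relation $\sum\alpha_i\ell_i=0$ with some $\alpha_i>0$. Writing $A_i=\{\ell_i>0\}$, this implies
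$$\prod_{\alpha_i>0}1_{A_i}\prod_{\alpha_i\le0}(1-1_{A_i})=0.$$
Expanding expresses the intersection of all $m$ halfspaces through intersections of proper subfamilies, with coefficients in $\{0,\pm1\}$. Since $\sum_{j<m}\binom mj j^j\le m^m$, induction gives a combination of members of the class with total weight at most $m^m$. Apply (2) with $m=2d+2$. ∎

## 5 Finite Hypothesis Classes

The proofs above use classifiers of arbitrarily high precision. We now show that finite classes behave very differently.

### 5.1 A repair with coefficient just above 2

Closing a class under intersection gives $c\le2$, but can increase its VC-dimension exponentially. We avoid this by deleting a small random part of every intersection.

**Theorem 3** *For $0<\eta\le1$, every class of $n\ge2$ hypotheses is contained in a class $\mathcal G$ with $c(\mathcal G)\le2+\eta$ and VC-dimension $O(\eta^{-1}\log(n/\eta))$.*

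**Proof:** The hypotheses divide $\mathcal Z$ into at most $2^n$ cells. Let $L=1+\lceil1/\eta\rceil$. Each original hypothesis is a *term*, which denotes itself. If $s,t$ are terms denoting $A,B$, and $l\in[L]$, then $(s,t,l)$ is a *compound term* denoting
$$A\cap B\cap\{\xi_{s,t}\ne l\}.$$
Here $\xi_{s,t}$ assigns a uniform label in $[L]$ to each cell, independently over cells and pairs $(s,t)$.

Let $\mathcal G$ consist of all sets denoted by terms. The indicators of the $L$ sets above sum to $(L-1)1_{A\cap B}$. By (2), $c(\mathcal G)\le1+L/(L-1)\le2+\eta$.

Call a family of compound terms *closed* if it contains the compound subterms of its members. Put $q=2Ln$ and $m=\lceil2L\ln(9L^3n^2)\rceil$. Listing subterms first shows that the number of closed families of size $q$ is at most $(L(n+q)^2)^q\le e^{nm}$.

A given cell lies in all the sets of such a family with probability at most $e^{-q/L}$, because a pair $(s,t)$ used with $j$ labels contributes a factor $1-j/L$. The probability that some $m$ cells lie in all the sets of some such family is therefore at most
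$$2^{nm}e^{nm}e^{-2nm}<1.$$
Fix labels for which this does not happen.

The compound terms whose sets contain $m$ given cells form a closed family. It has fewer than $q$ members, since otherwise its $q$ shortest members would form a closed family. So fewer than $3Ln$ sets of $\mathcal G$ contain any $m$ given cells. If $m+j$ points are shattered, they lie in distinct cells, and at least $2^j$ sets contain the first $m$. Thus $j<\log_2(3Ln)$. ∎

For example, linear classifiers with $b$-bit parameters can be enlarged to a class with $c\le3$ and VC-dimension $O(db)$.

### 5.2 Coefficients below 1

**Theorem 4** *Fix $c\in[\frac12,1)$ and let $\alpha=\ln(1/c)/\ln(4c)$. If $\mathcal G$ contains the $n$ coordinate functions on $\{\pm1\}^n$ and $c(\mathcal G)\le c$, then its VC-dimension is $V=\Omega(n^\alpha/\log^2n)$.*

**Proof:** Put $\kappa=2c$. By Lemma 1 and convex separation, any $g,h\in\pm\mathcal G$ satisfy
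$$gh=\beta+\kappa\,\mathrm Eu$$
for a random $u\in\pm\mathcal G$ and a constant $\beta$. Necessarily $|\beta|\le3$.

Label the leaves of a complete binary tree of depth $t$ with independent uniform coordinate functions. Label each internal node by drawing $u$ from this representation of the product of its children.

Inner products below use the uniform measure on the cube. By Haussler's bound [9], $\pm\mathcal G$ has an $L_1$ net of radius $1/n$ and size $K=n^{O(V)}$. Let $\tilde u$ be the net point nearest the root's label. The leaves are independent, so their mutual informations with $\tilde u$ sum to at most $\ln K$. Fix a leaf whose index $i$ has $I(i;\tilde u)\le2^{-t}\ln K$.

Let $u_0=z_i,u_1,\dots,u_t$ be the labels on its path to the root, and let $s_l$ label the sibling of $u_{l-1}$. The siblings are jointly independent of $i$. Put $a_l=\mathrm E\langle u_l,z_is_1\cdots s_l\rangle$, so that $a_0=1$. Parseval's identity gives $\mathrm E|\langle z_i,s_1\cdots s_l\rangle|\le n^{-1/2}$, and hence $\kappa a_l\ge a_{l-1}-3/\sqrt n$. If $\tilde s$ is the product of the net points nearest the siblings, then
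$$\mathrm E\langle\tilde u,z_i\tilde s\rangle\ge\kappa^{-t}-5t/\sqrt n.\tag{6}$$

Write $P$ for the joint law of $(i,\tilde u,\tilde s)$, and call $(i,u)$ *heavy* if $P(u\mid i)>8P(u)$. The function $\rho\ln\rho-\rho+1$ is nonnegative, and is at least $\rho$ for $\rho\ge8$. So heavy pairs have total probability at most $I(i;\tilde u)$. Define matrices
$$M_i(u,s)=\frac{P(u,s\mid i)}{\sqrt{P(u)P(s)}}\;1[(i,u)\text{ is not heavy}].$$
Since $P(s\mid i)=P(s)$, Cauchy–Schwarz gives $\|M_i\|\le\sqrt8$.

For each $z$, the vectors $(\sqrt{P(u)}\,u(z))_u$ and $(\sqrt{P(s)}\,s(z))_s$ have unit length. Thus the other pairs contribute at most $\frac1n\mathrm E_z\|\sum_iz_iM_i\|$ to (6). For $d_1\times d_2$ matrices, the matrix Khintchine inequality [15, Theorem 4.1.1] gives
$$\mathrm E_z\Big\|\sum_iz_iM_i\Big\|\le\Big(2\ln(d_1+d_2)\sum_i\|M_i\|^2\Big)^{1/2}.$$
Here $d_1\le K$ and $d_2\le K^t$, so
$$\kappa^{-t}\le2^{-t}\ln K+4\sqrt{(t+1)\ln K/n}+5t/\sqrt n.$$
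Take $t=\lfloor\ln n/\ln(2\kappa)\rfloor$. Then $(\kappa/2)^t=O(n^{-\alpha})$ and $\kappa^{2t}/n\le n^{-\alpha}$. Multiplying by $\kappa^t$ gives $\ln K=\Omega(n^\alpha/\log n)$, and the theorem follows. ∎

## 6 Discussion and Future Work

The closest earlier results are the corrected bounds of Blitzer et al. [4] and Ben-David et al. [2], and the discrepancy bounds of Mansour et al. [12]. They measure distance with a second class and are unaffected by our results. The single-class form has remained in use, for instance as motivation for domain-adversarial training [7]. Zaitsev's example [16] refutes it for halfplanes themselves. We know of no earlier lower bound that holds across their enlargements.

Several of our ingredients are known. The Ramsey step in Theorem 1 is a finite form of the bounded alternation property in model theory [14], and our sum of corners is a discrete Vitali variation. Theorem 3 relaxes the intersection-closed classes studied in learning theory [10]. The matrix step in Theorem 4 is a known proof of the lower bound for two-query locally decodable codes [11]; see [1] for this spectral approach.

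Two gaps remain. We do not know whether Theorem 2 holds without bounded crossing, and without that assumption we prove only Theorem 1. For finite classes, we do not know the least coefficient compatible with logarithmic VC-dimension. Theorems 3 and 4 place its infimum between 1 and 2.

## 7 Conclusions

We asked whether a richer hypothesis class can restore the $\mathcal A$-distance bound in its original, single-class form. For real-weight linear classifiers in two or more dimensions, no class of finite VC-dimension does so with the original coefficient. Among classes with bounded crossing, any constant coefficient costs exponential VC-dimension. Finite classes can be repaired with logarithmic VC-dimension by slightly more than doubling the coefficient.

## References

[1] O. Alrabiah, V. Guruswami, P. Kothari, and P. Manohar. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. In *STOC*, 2023.

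[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

[3] S. Ben-David, J. Blitzer, K. Crammer, and F. Pereira. Analysis of representations for domain adaptation. In *NIPS*, 2006.

[4] J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman. Learning bounds for domain adaptation. In *NIPS*, 2007.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[6] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183–190, 1964.

[7] Y. Ganin et al. Domain-adversarial training of neural networks. *JMLR*, 17, 2016.

[8] R. Graham, B. Rothschild, and J. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

[9] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69:217–232, 1995.

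[10] D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

[11] I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *Journal of Computer and System Sciences*, 69:395–420, 2004.

[12] Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. In *COLT*, 2009.

[13] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13:145–147, 1972.

[14] P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

[15] J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.

[16] A. Yu. Zaitsev. Non-stability of the inversion of the Radon transform. *Journal of Mathematical Sciences*, 88:53–58, 1998.
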